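# Three Conditional Independence Statements Are Universal for Finite Hidden Variables, and Two Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Which probability tables of finite-valued observed variables are compatible with given conditional independence (CI) statements that also involve hidden variables? For two statements, the compatible tables form a compact semialgebraic set. For the three statements $U\perp V$, $A\perp B|U$, $C\perp D|V$, with $U$ and $V$ hidden, we determine all the sets that compatibility cuts out of polynomial families of tables with rational coefficients. With finite-valued hidden variables these are exactly the computable unions of rational semialgebraic sets. With unrestricted hidden variables they are exactly the effectively closed sets. Thus, for finite-valued hidden variables, any number of CI-statements reduces to these three by a polynomial map. Exact compatibility with them is undecidable, even for suitable fixed ranges of the observed variables.

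## 1 INTRODUCTION

Qualitative knowledge enters probabilistic reasoning mainly in the form of *conditional independence* (CI) statements, and a basic task is to find out what a given list of them entails. Pearl (1988) conjectured that the semigraphoid rules yield all the CI-statements that follow from such a list. In fact no finite system of rules suffices (Studený 1992), and the implication problem is undecidable (Kühne and Yashfe 2022), (Li 2023).

Short lists behave better. Confirming a conjecture of Pearl and Paz, Studený (1994) showed that the semigraphoid rules account for every sound inference from two antecedents. Boege (2020) proved a Gaussian analogue. This raises the question of how many antecedents it takes for reasoning about CI to become really difficult.

As long as the consequent is a CI-statement, no fixed number is enough to make the problem undecidable. Variables occupying the same positions in $k$ antecedents and in the consequent can be merged, which leaves finitely many cases. But CI-statements also have numerical consequences. For example, the two statements of the instrumental variable model, which involve a hidden variable, impose inequalities on the observed distribution (Pearl 1995). The full empirical content of a list of statements is the set of observed tables compatible with it.

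This paper shows that for this content the boundary lies exactly between two and three antecedents. With two statements, or with one hidden variable, the hidden cardinalities can be bounded and compatibility is decidable. Now consider

$$U\perp V,\qquad A\perp B\,|\,U,\qquad C\perp D\,|\,V, \tag{1}$$

that is, two latent class models whose hidden classes $U,V$ are independent. We prove that for finite-valued hidden variables every compatibility problem reduces to (1) by a polynomial map of tables. More precisely, we characterize the preimages of the set of compatible tables under rational polynomial maps, both for finite-valued and for unrestricted $U,V$. The results concern exact compatibility. The tables constructed have large ranges and contain zeros.

The closest earlier results lie on the two sides of this boundary. Rosset, Gisin and Wolfe (2017) bounded the hidden cardinalities in every network of independent sources and deduced that the observable set is semialgebraic. Our bound for two statements is a short application of the same Carathéodory argument, known in information theory from (Ahlswede and Körner 1975). On the other side, the undecidability proofs above, and that of Li (2024) for two Bayesian networks, use unboundedly many variables and statements. Li (2021) interprets arithmetic by means of independence formulas with alternating quantifiers. Undecidability at fixed size and failure of semialgebraicity are known for quantum correlations (Fu, Miller and Slofstra 2021), (Gao, Ji and Liu 2026). Here both arise from three classical statements over six variables.

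The proof views a function of $(U,V)$ as a matrix of which only the row and column means can be constrained. This link between independent signals and tomography is developed in (He, Sandomirskiy and Tamuz 2021). We use the classical inequality between row and column sums (Lorentz 1949) and the uniqueness argument for additive sets (Fishburn *et al.* 1990). The idea of forcing geometrically shrinking blocks and storing data in them comes from finitely forcible graph limits (Cooper, Král' and Martins 2018), where arbitrary subgraph densities are available. The main new steps are to force such blocks by means alone (Lemma 3) and to hide the stored data from the observed table (Lemma 6).

## 2 BASIC DEFINITIONS AND FACTS

The finite set of variables is divided into a set $O$ of *observed* variables, with fixed finite ranges, and a set $H$ of *hidden* ones. A *table* is a probability distribution of the observed vector $X_O$, and $\nu$ denotes its number of cells. A *statement* is a triplet $\langle I,J|K\rangle$ of disjoint sets of variables, read as $X_I\perp X_J|X_K$. We write $\Delta(\Omega)$ for the simplex of distributions on a finite set $\Omega$. Relations between random variables are understood almost surely.

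<u>Definition 1</u> (extension)
Let $\Sigma$ be a finite set of statements. A *$\Sigma$-extension* of a table $P$ is a random vector indexed by $O\cup H$ that satisfies $\Sigma$ and whose observed part has distribution $P$. The hidden variables take values in arbitrary standard Borel spaces. The extension is *finite* if they take finitely many values. The sets of tables having an extension and a finite extension are denoted by $\mathrm{Ext}(\Sigma)$ and $\mathrm{Fin}(\Sigma)$. The set (1), with $H=\{U,V\}$, is denoted by $\Sigma_3$.

<u>Definition 2</u> (enumerable set, effectively closed set, polynomial family)
A set $S\subset[0,1]^d$ is *enumerable* if there is a computable sequence of finite sets $\mathcal F_1,\mathcal F_2,\dots$ of integer polynomials such that
$$S=\{\tau\in[0,1]^d:\ \exists j\ \ \forall f\in\mathcal F_j\ \ f(\tau)\ge0\}.$$
It is *effectively closed* if there is a computable sequence of integer polynomials $f_1,f_2,\dots$ such that
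$$S=\{\tau\in[0,1]^d:\ \forall j\ \ f_j(\tau)\ge0\}.$$
A *polynomial family* assigns to every $\tau\in[0,1]^d$ a table $P_\tau$ over fixed ranges, whose entries are polynomials in $\tau$ with rational coefficients.

Three classical facts will be used.

- Quantifiers can be effectively eliminated over the real field (Tarski 1951).
- Counter machines compute all computable functions (Minsky 1967).
- If a bounded random vector lies in a set $G\subset\mathbb R^n$, its mean is a convex combination of at most $n+1$ points of $G$. This is Carathéodory's theorem; see Appendix A of (Rosset, Gisin and Wolfe 2017).

The first lemma limits how complicated the sets of compatible tables can be.

<u>Lemma 1</u>
a) $\mathrm{Fin}(\Sigma)$ is enumerable for every $\Sigma$.
b) $\mathrm{Ext}(\Sigma_3)$ is effectively closed.

*Proof:* a) For each bound on the hidden cardinalities, quantifier elimination describes the extendable tables by a finite disjunction of conjunctions of conditions $f\ge0$ and $f>0$. Moreover, $f>0$ means that $kf-1\ge0$ for some positive integer $k$.

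b) Let $\mathcal A$ be the compact set of tables with $A\perp B$, and $\mathcal B$ that with $C\perp D$. Write $P_U,P_V$ for the conditional distributions of $X_O$ given $U$ and given $V$. Then (1) says that $U\perp V$, $P_U\in\mathcal A$ and $P_V\in\mathcal B$.

Let $G_n$ consist of the tables that admit independent $U,V$, with at most $(n+1)^\nu$ values each, for which $P_U$ and $P_V$ are within maximum-norm distance $1/n$ of $\mathcal A$ and $\mathcal B$, respectively. Replacing $U,V$ by $P_U,P_V$ rounded down to multiples of $1/n$ shows that $\mathrm{Ext}(\Sigma_3)\subset G_n$.

Conversely, let $P_n\in G_n$ converge to $P$. A subsequence of the corresponding vectors $(X_O,P_U,P_V)$ converges in distribution to some $(X_O,\xi,\eta)$. Here $\xi\in\mathcal A$ and $\eta\in\mathcal B$ are independent. The identities $\mathbb E[g(\xi)1_{X_O=o}]=\mathbb E[g(\xi)\xi(o)]$, for continuous $g$, pass to the limit, as do those for $\eta$. So $U=\xi$, $V=\eta$ give an extension of $P$.

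Hence the complement of $\mathrm{Ext}(\Sigma_3)$ is the union of the open rational balls that miss some $G_n$. These balls can be listed by quantifier elimination, and the complement of each has the form $f\ge0$. □

## 3 MAIN RESULTS

We begin with the tame side of the boundary.

<u>Lemma 2</u>
Suppose that $|\Sigma|\le2$ or $|H|\le1$. Then every table in $\mathrm{Ext}(\Sigma)$ has an extension in which each hidden variable takes at most $\nu$ values. Consequently $\mathrm{Ext}(\Sigma)=\mathrm{Fin}(\Sigma)$ is compact and semialgebraic, and membership of rational tables is decidable.

*Proof:* Fix an extension of $P$. Suppose that $W\subset H$ lies within a single component of each statement that involves a hidden variable. Let $Q_w$ be the conditional distribution of the extension given $X_W=w$, and consider such a statement $\langle I,J|K\rangle$.

If $W\subset K$, the statement holds under $Q_w$ for all $w$ outside a null set, and hence under every finite mixture of these $Q_w$. If $W\subset I$, one fixed kernel depending only on $X_K$ is the conditional distribution of $X_J$ given $X_{I\cup K}$ under almost every $Q_w$. This property also passes to mixtures. The case $W\subset J$ is symmetric.

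By Carathéodory's theorem, some mixture of at most $\nu$ of these $Q_w$ has observed margin $P$. So $X_W$ can be reduced to $\nu$ values, and any earlier reduction of other variables is preserved. This settles the case $|H|\le1$.

Now let $\Sigma=\{\langle I,J|K\rangle,\langle I',J'|K'\rangle\}$, where the two may coincide. Hidden variables outside $K\cup K'$ can be made constant, so assume there are none. If both $K$ and $K'$ meet $H$, let every hidden variable be a copy of $X_O$. Both statements then hold trivially.

Otherwise we may assume $H\subset K$ and $H\cap K'=\emptyset$. If some hidden variable is outside $I'\cup J'$, make it a copy of $X_O$ and make the others constant. If there is no such variable, apply the reduction above to $H\cap I'$ and then to $H\cap J'$.

The last assertion follows by quantifier elimination. □

The rest of the section concerns $\Sigma_3$. We pass through an intermediate problem.

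<u>Definition 3</u> (array, array system)
Let $U,V$ be independent. An *array* is a bounded measurable function $z=z(U,V)$. Its *row mean* is $\mathbb E[z|U]$ and its *column mean* is $\mathbb E[z|V]$.

An *array system* consists of a finite set $\Omega$ and finitely many polynomials $F_j(\tau,\xi)$, $G_j(\tau,\eta)$ with rational coefficients. A *solution at* $\tau\in[0,1]^d$ consists of independent $U,V$ and a $\Delta(\Omega)$-valued array whose row mean $\xi$ and column mean $\eta$ satisfy all the inequalities $F_j(\tau,\xi)\ge0$ and $G_j(\tau,\eta)\ge0$. The solution is *finite* if $U,V$ take finitely many values.

The following devices can be expressed by array systems, preserving both solvability and finite solvability.

1. *Several $[0,1]$-valued arrays subject to pointwise rational linear inequalities.* Their joint value lies in a rational polytope. Let $\Omega$ be its vertex set and use barycentric coordinates in a triangulation.
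2. *Row variables*, that is, $[0,1]$-valued functions of $U$. Each is the row mean of a new array. The equation $b(1-b)=0$ makes a row variable $b$ the indicator of an event. Column variables are treated alike.
3. *Disjunctions* of row conditions, or of column conditions. Introduce indicators with sum 1 and multiply the inequalities of each alternative by its indicator.
4. *A global unknown* $t\in[0,1]$, usable in both row and column conditions. An array with column mean in $\{0,1\}$ is a function of $V$, so its row mean is a constant $t$. Every $t$ can be obtained by adding an independent bit to $V$. Symmetrically we get a constant column variable $t'$. An array with row mean $t$ and column mean $t'$ forces $t=t'$.
5. *Moment conditions* $\mathbb Ef=h(t)$, for a row variable $f$ and a rational polynomial $h$. Require an array with row mean $f$ and column mean $h(t)$. When the condition holds, $f$ itself is such an array. Columns are treated alike.

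The first step is to force an infinite distribution by finitely many conditions. Let $\rho$ give mass $2\cdot3^{-n-1}$ to the point $3^{-n}$, for $n\ge0$. Then $\rho([0,3^{-n}])=3^{-n}$, and the first two moments of $\rho$ are $3/4$ and $9/13$.

<u>Lemma 3</u>
Let $x$ be a row variable and $y$ a column variable. Suppose that each takes values in $[0,1/3]\cup\{1\}$, equals 1 with probability $2/3$, and has first two moments $3/4$ and $9/13$. Suppose that some $[0,1]$-valued array $z$ satisfies
$$\mathbb E[z|U]=\min(3x,1),\qquad \mathbb E[z|V]=1-y/9,$$
and that another satisfies the same conditions with $(U,x)$ and $(V,y)$ exchanged. Then $x$ and $y$ have distribution $\rho$.

*Proof:* For $r\in[0,1]$ put $L_x(r)=\mathbb E(r-x)_+$, and define $L_y$ and $L_\rho$ in the same way. These convex functions determine the distributions. Put $d_x=L_x-L_\rho$ and $d_y=L_y-L_\rho$.

On $[1/3,1]$ we have $L_x(r)=r/3-1/12=L_\rho(r)$. Also $\int_0^1L_x=\mathbb E(1-x)^2/2$, so $\int_0^1d_x=0$. Therefore
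$$\|d_x\|_1=2\int_0^{1/3}(d_x)_+. \tag{2}$$

Fix $r\in[0,1]$ and let $s\in[0,1]$ be an $r$-quantile of $y$. Choose a column variable $\chi$ with mean $r$ that is 1 on $\{y<s\}$ and 0 on $\{y>s\}$. On $\{x\le1/3\}$ we have
$$r-3x=\mathbb E[\chi-z|U]\le\mathbb E[\chi(1-z)|U].$$
The right side is nonnegative, and $r-3x<0$ on $\{x=1\}$. Thus $\mathbb E(r-3x)_+\le\mathbb E[\chi(1-z)]=\mathbb E[\chi y]/9$. Since $\mathbb E[\chi y]=rs-L_y(s)$, this reads
$$27L_x(r/3)\le rs-L_y(s). \tag{3}$$

Let $Q(w)$ be the least power of 3 that is at least $w$. On $(0,1)$ this is the quantile function of $\rho$, and $Q/3$ is almost everywhere its distribution function. Since $Q(w/3)=Q(w)/3$, we get
$$27L_\rho(r/3)=\int_0^rQ\ \ge\ \max\{\,rs-L_\rho(s),\ r^2/2\,\}. \tag{4}$$
The two bounds follow from $L_\rho(s)=\int_0^1(s-Q)_+$ and from $Q(w)\ge w$.

By (3) and (4), $27d_x(r/3)\le-d_y(s)$. Furthermore, $d_x(r/3)>0$ implies $rs>r^2/2$, so that $s>r/2$. Let $h_n$ be the maximum of $(-d_y)_+$ on $I_n=[3^{-n-1},3^{-n}]$. It follows that
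$$27\,(d_x(r/3))_+\le\sum_{n\ge0}h_n\,1[r<2\cdot3^{-n}]. \tag{5}$$

The function $g=-d_y$ is concave on $I_n$, because $L_\rho$ is affine there. So $g(a)\le2g(\frac{a+b}2)-g(b)$ for $a,b\in I_n$. Integrating over $b$ gives $|I_n|h_n\le5\int_{I_n}|d_y|$. Now integrate (5) over $r$:
$$81\int_0^{1/3}(d_x)_+\le3\sum_n|I_n|h_n\le15\|d_y\|_1.$$
With (2) this gives $\|d_x\|_1\le\frac{10}{27}\|d_y\|_1$. The second array gives the same inequality with $x$ and $y$ exchanged. Hence $d_x=d_y=0$. □

The second step allows the sequence of atoms to stop at an unspecified place. Let $t\in[0,1/9]$ be a global unknown. Impose the following conditions together with their mirror images, in which $(U,x,R_0,R_1)$ and $(V,y,R_0',R_1')$ are exchanged.

- **(S1)** $x\in[0,1/3]\cup\{1\}$, $\Pr(x=1)=2/3$, $\mathbb Ex=(3+t^2)/4$ and $\mathbb Ex^2=(9+4t^3)/13$.
- **(S2)** $R_0,R_1$ are disjoint row events of probabilities $t$ and $2t$. We have $x=t$ on $R_0$ and $x=3t$ on $R_1$.
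- **(S3)** Some $[0,1]$-valued array $z$ has row mean $\min(3x,1)$. Its column mean is 1 on $R_0'\cup R_1'$ and $1-y/9$ elsewhere.

<u>Lemma 4</u>
These conditions can be satisfied if and only if $t=0$ or $t=3^{-n}$ for an integer $n\ge2$. In that case one can take $U=x$ and $V=y$. In every solution, $R_0=\{x=t\}$, and $x$ and $y$ are distributed as $\max(g,t)$ with $g\sim\rho$.

*Proof:* For such $t$, take $x,y$ with the stated distribution. The choices $R_0=\{x=t\}$, $R_1=\{x=3t\}$, $z=1[y\le3x]$ and their mirror images satisfy the conditions.

Conversely, if $t=0$, apply Lemma 3. If $t>0$, add new independent variables $g,g'\sim\rho$ to $U$ and $V$, respectively. Put $\hat x=tg$ on $R_0$ and $\hat x=x$ elsewhere, and define $\hat y$ likewise. By (S1), both satisfy the distributional assumptions of Lemma 3.

Let $R'=R_0'\cup R_1'$. Then $z=1$ on $R'$. The row mean of $z$ on $R_0$ is $3t=\Pr(R')$, so $z=0$ on $R_0\setminus R'$. Redefine $z$ on $R_0\cap R'$ as $1[\hat y\le3\hat x]$.

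Given $R'$, the variable $\hat y/(3t)$ has distribution $\rho$. So the new row mean on $R_0$ is $3tg=3\hat x$. The new column mean on $R'$ is
$$1-t\,\rho\big([0,\hat y/(3t))\big)=1-\hat y/9.$$
The other means are unchanged. Treat the mirror array in the same way. Lemma 3 now gives $\hat x,\hat y\sim\rho$.

Since $\hat x$ has an atom at $t$, we have $t=3^{-n}$. The event $\{\hat x\le t\}$ has probability $t$ and contains $R_0$, so it equals $R_0$. Therefore $x=\max(\hat x,t)$, and similarly for $y$. □

The third step runs a computation along the atoms.

<u>Lemma 5</u>
a) For every enumerable $S$ there is an array system that has a finite solution at $\tau$ exactly when $\tau\in S$.
b) For every effectively closed $S$ there is an array system that has a solution at $\tau$ exactly when $\tau\in S$.

*Proof:* *Machines.* Equip a counter machine with an instruction that branches on a guessed bit, and with real registers $r,s_+,s_-\in[0,1]$ operated by the instructions
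$$r:=1,\quad r:=r/2,\quad r:=\tau_ir,\quad s_\pm:=0,\quad s_\pm:=s_\pm+r,\quad\text{require }s_+\ge s_-.$$
A failed requirement or an overflow leaves no next configuration. A halting configuration is its own successor.

Such a machine can require $f(\tau)\ge0$ for any integer polynomial $f$ that it has computed. It writes $f$ as a signed sum of at most $2^k$ monomials with coefficient 1, and adds $2^{-k}$ times each monomial to $s_+$ or $s_-$. In case a), let it guess $j$, check $\mathcal F_j$ and halt. It then has a halting run exactly when $\tau\in S$. In case b), let it check $f_1,f_2,\dots$ forever. It then has an infinite run exactly when $\tau\in S$.

Code control states by rational numbers and a counter value $c$ by $2^{-c}$. Configurations become points of a unit cube, and the initial one is a rational point $\gamma_0$. A zero test chooses between "code $=1$" and "code $\le1/2$". Hence there is a finite disjunction $\mathrm{Step}(\tau,b,\gamma',\gamma'')$ of systems of non-strict polynomial inequalities with the following property. Whenever $\gamma'$ codes a configuration, it holds exactly when $\gamma''$ codes the successor under the guessed bit $b$.

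*Matchings.* Impose (S1)–(S3) and their mirror images. Call $\{x=3^{-i}\}$ the $i$th row level and $\{y=3^{-i}\}$ the $i$th column level.

For $c\in\{1/3,1,3\}$, the array $z_c=1[y\le cx]$ has row mean $\Phi(cx)$ and column mean $1-\Phi(y/(3c))$. Here, at powers $s$ of 3, the distribution function $\Phi(s)$ is $0$ if $s\le t/3$, is $s$ if $t\le s\le1$, and is $1$ if $s\ge1$. These means can be prescribed by disjunctions.

Any $[0,1]$-valued array $z$ with these means equals $z_c$. Indeed, $(z_c-z)(2cx-y)$ is nonnegative and has expectation zero, and its second factor never vanishes. Thus we have at our disposal the arrays
$$e=z_1-z_{1/3}=1[y=x],\qquad e'=z_3-z_1=1[y=3x].$$

To *tie* a row variable $f$ to a column variable $g$ along $e$, require arrays $w_1,w_2$ with
$$0\le w_k\le e,\qquad\mathbb E[w_k|U]=f^k\,\mathbb E[e|U],\qquad\mathbb E[w_k|V]=g^k\,\mathbb E[e|V].$$
If $e$ matches the levels $R$ and $R'$, integration over $R\cap R'$ gives $\mathbb E[f^k|R]=\mathbb E[g^k|R']$ for $k=1,2$. So if one of the two variables is constant on its level, the other equals the same constant on the matched level.

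If both variables are $\{0,1\}$-valued, then $w_1=fe=ge$, and by independence they are necessarily constant on matched levels. Conversely, equal constants on matched levels satisfy the tie with $w_k=f^ke$. All this applies to $e'$ as well.

*The system.* Introduce a vector $\gamma$ of row variables, vectors $\gamma',\gamma''$ of column variables, and a column bit $b$. Impose the following.

- The bit $b$ is tied to a row bit along $e$.
- $\gamma=\gamma_0$ or $x\le1/3$.
- $\mathrm{Step}(\tau,b,\gamma',\gamma'')$ holds.
- Coordinatewise, $\gamma$ is tied to $\gamma'$ along $e$ and to $\gamma''$ along $e'$.

By induction, $\gamma$ is constant on each row level, and its successive values form a run.

In case a), require also that $\gamma$ has the halting state on $R_0$. A finite solution has $t>0$ by Lemma 4, and so yields a halting run. Conversely, a run that has halted after $n\ge2$ steps yields a finite solution with $t=3^{-n}$.

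In case b), require $t=0$. Then a solution exists exactly when an infinite run does. □

It remains to turn an array system into a family of tables. The table will reveal various moments of the solution, yet it must depend on $\tau$ alone. The fourth step therefore surrounds the solution with padding that makes these moments constant.

Fix an array system. Let $\ell\ge1$ bound the degrees of its polynomials, and scale them so that $|F_j|,|G_j|\le1/5$ on $[0,1]^d\times\Delta(\Omega)$. Put $(s_1,s_2,s_3)=(2/5,\,1/2,\,3/5)$ and $(c_1,c_2,c_3)=(15,-24,10)$. Then
$$h(0)=\sum_ic_ih(s_i)\qquad\text{for all polynomials $h$ of degree at most 2.} \tag{6}$$

For a small $\varepsilon>0$, let $\pi$ give mass $\varepsilon$ to 0 and mass $(1-\varepsilon)/3$ to each $s_i$. Call a pair $(p,\xi)$ in $\{0,s_1,s_2,s_3\}\times\Delta(\Omega)$ *admissible for rows* if $p\ne0$ or all $F_j(\tau,\xi)\ge0$. Admissibility for columns is defined using the $G_j$.

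Let $\Omega^+$ be $\Omega$ followed by two new symbols, called the first and second *blank*. A *padded solution* is a $\Delta(\Omega^+)$-valued array whose row and column means have the form
$$(\varepsilon\xi,\ p,\ 1-\varepsilon-p)\qquad\text{and}\qquad(\varepsilon\eta,\ 1-\varepsilon-q,\ q), \tag{7}$$
where $(p,\xi)$ and $(q,\eta)$ are admissible and $p,q\sim\pi$.

<u>Lemma 6</u>
There are a rational $\varepsilon\in(0,1/100]$ and a uniform distribution $\lambda$ on finitely many rational points of $\Delta(\Omega)$ such that the following hold for every $\tau$.

a) A padded solution, conditioned on $p=q=0$, is a solution.

b) If a solution exists, there is a padded solution with
$$\mathbb E[p^kg(\xi)]=\mathbb E[q^kg(\eta)]=\int p^k\,d\pi\int g\,d\lambda \tag{8}$$
for $k=0,1,2$ and all polynomials $g$ of degree at most $2\ell$. It is finite if the given solution is.

*Proof:* a) No blank occurs on $\{p=q=0\}$. So a row with $p=0$ receives mass $\Pr(q=0)=\varepsilon$ on $\Omega$ from the columns with $q=0$. By (7) this is all of its mass on $\Omega$. Its conditioned row mean is therefore $\xi$. Columns are treated alike, and the conditioning preserves independence.

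b) Choose a finite set $\Xi$ of rational points of $\Delta(\Omega)$, with all coordinates between $2/(3|\Omega|)$ and $4/(3|\Omega|)$, on which no nonzero polynomial function on $\Delta(\Omega)$ of degree at most $2\ell$ vanishes identically. Let $\lambda$ be uniform on $\Xi$.

Let $\lambda_0$ be the distribution of the row mean of the given solution $z$. By interpolation, some signed measure $\tilde\lambda_0$ on $\Xi$ has the same moments as $\lambda_0$ up to degree $2\ell$, with weights bounded independently of the solution. Put $\delta=\varepsilon/(1-\varepsilon)$ and
$$\lambda_i=\lambda+3\delta c_i(\lambda-\tilde\lambda_0),\qquad i=1,2,3.$$
Fix $\varepsilon$ so small that these are always probability measures.

Give the old rows total probability $\varepsilon$, and set $p=0$ on them. For each $i$, add new rows of total probability $(1-\varepsilon)/3$ with $p=s_i$ and $\xi\sim\lambda_i$. For $h$ of degree at most 2 and $g$ of degree at most $2\ell$,
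$$\mathbb E[h(p)g(\xi)]-\int h\,d\pi\int g\,d\lambda=\varepsilon\Big(h(0)-\sum_ic_ih(s_i)\Big)\int g\,d(\lambda_0-\lambda)=0.$$
Construct the columns in the same way. This gives (8).

The old row means and the old column means both average to $\mathbb Ez$. By (8), the average $\bar\xi$ of $\xi$ over the new rows therefore equals the average of $\eta$ over the new columns.

Define the array as $z$ on old rows and old columns. On old rows and new columns put all mass on the second blank. On new rows and old columns put all mass on the first blank. On new rows and new columns take
$$\Big(\delta(\xi+\eta-\bar\xi),\ \ \frac{1-\delta}2+\frac{p-q}{1-\varepsilon},\ \ \frac{1-\delta}2+\frac{q-p}{1-\varepsilon}\Big).$$
This is a probability vector, by the choice of $\Xi$ and because $|p-q|\le1/5$. Since $p$ and $q$ average to $1/2$ over the new rows and columns, averaging gives (7). □

The fifth step expresses admissibility through independence. The *record* of $(p,\xi)$ is the vector $\varphi=(\varphi_i)_{i\in T_0}$ with the following entries:

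- all monomials in $(\tau,\xi)$ of degree at most $\ell$;
- $0,\ p,\ p^2,\ p(p-s_1),\ (p-s_2)(p-s_3)$;
- the coordinates of the row mean in (7), indexed by $\Omega^+\subset T_0$;
- the *slacks* $F_j(\tau,\xi)+p$.

The records of admissible pairs lie in $[0,1]^{T_0}$. They are exactly the nonnegative solutions of a finite system of equations of two kinds:
$$\sum_in_i\varphi_i=c(\tau),\qquad\qquad\varphi_i\varphi_j=\varphi_k. \tag{9}$$
Here the $n_i$ are integers, $c$ is rational and affine, and the pairs $(i,j)$ are distinct.

Indeed, linear equations fix $0$, $1$, $\tau$ and the sum of the coordinates of $\xi$. Products build the monomials and $p^2$, and linear equations give the other entries. One more product states that $p(p-s_1)\cdot(p-s_2)(p-s_3)=0$. Admissibility is then nonnegativity of the slacks.

Let $T_1=T_0\cup\{\circ\}$ and $T=T_1\cup Z$, where $Z$ is a set of $m\ge|T_0|$ new letters. Put $\mu=1/(4m^2)$. Define the vector $\alpha(\varphi)$ on $T$ by
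$$\alpha_i=\frac{\varphi_i}{2m}\ \ (i\in T_0),\qquad\alpha_\circ=\frac12-\sum_{i\in T_0}\alpha_i,\qquad\alpha_z=\frac1{2m}\ \ (z\in Z).$$

<u>Lemma 7</u>
For all large $m$ there are a partition $\mathcal K$ of $T\times T$ and rational affine functions $\kappa_K(\tau)$, $K\in\mathcal K$, with the following property. Distributions $\alpha,\beta$ on $T$ satisfy $(\alpha\otimes\beta)(K)=\kappa_K(\tau)$ for all $K$ if and only if $\alpha=\beta=\alpha(\varphi)$ for the record $\varphi$ of an admissible pair. One class has the form $K_0=\Omega^+\times\{z_0\}$ with $z_0\in Z$, and $\kappa_{K_0}=\mu$.

*Proof:* We list the classes with their masses. Each class in items 2–6 uses its own letters of $Z$, so the classes are disjoint. The number of letters needed does not depend on $m$.

1. Each point of $Z\times Z$ is a class of mass $\mu$. This forces $\alpha_z=\sigma/(2m)$ and $\beta_z=1/(2m\sigma)$ on $Z$, for some $\sigma>0$.
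2. One class $T_1\times\{z\}$ has mass $m\mu$. This reads $(1-\sigma/2)/(2m\sigma)=1/(4m)$, so $\sigma=1$.
3. For each $i\in T_0$, a class $\{(i,z)\}\cup(\{z\}\times(T_1\setminus\{i\}))$ has mass $m\mu$. This says $\alpha_i=\beta_i$. So far the conditions say exactly that $\alpha=\beta=\alpha(\varphi)$ for some nonnegative vector $\varphi$.
4. For a linear equation in (9), put $n_\circ=0$ and $n=\max|n_i|$, and take $2n$ letters. Form the class that pairs each $i\in T_1$ with the first $n+n_i$ of them. Its mass is $\mu(nm+\sum n_i\varphi_i)$. Prescribe $\mu(nm+c(\tau))$.
5. For a product equation in (9), form the class $\{(i,j)\}\cup((T_1\setminus\{k\})\times\{z\})$. Its mass is $\mu(\varphi_i\varphi_j+m-\varphi_k)$. Prescribe $m\mu$.
6. The class $K_0$ has mass $\mu$, as it does for every record.

The remaining points form one class with the remaining mass. □

Define the matrix
$$M_\tau=\int\alpha(\varphi)\otimes\alpha(\varphi)\ d(\pi\otimes\lambda)(p,\xi).$$
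Its entries are rational polynomials in $\tau$. Its class sums are the $\kappa_K(\tau)$, because (9) holds on the support of $\pi\otimes\lambda$ whatever the signs of the slacks.

Its entries are also nonnegative. To see this, fix $\tau$ and $\xi$. Every coordinate $\alpha_j$ is a polynomial of degree at most 2 in $p$ and is nonnegative at $s_1,s_2,s_3$. Hence $|\alpha_j(0)|\le24\sum_k\alpha_j(s_k)$ by (6). Only a slack coordinate $\alpha_i$ can be negative at $p=0$, and it satisfies $|\alpha_i(0)|\le\alpha_i(s_k)$ for each $k$. Since $\varepsilon\le1/100$, we get
$$\varepsilon|\alpha_i(0)\alpha_j(0)|\le\frac{1-\varepsilon}3\sum_k\alpha_i(s_k)\alpha_j(s_k).$$

Carry out the same construction for the columns, with the same $m$, and mark its objects by primes. The pieces can now be assembled.

<u>Lemma 8</u>
For every array system there is a polynomial family $P_\tau$ such that, for every $\tau$:

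a) $P_\tau\in\mathrm{Ext}(\Sigma_3)$ if and only if the system has a solution at $\tau$;

b) $P_\tau\in\mathrm{Fin}(\Sigma_3)$ if and only if it has a finite solution at $\tau$.

*Proof:* Let $A,B$ range over $T\cup(\mathcal K'\setminus\{K_0'\})$, and let $C,D$ range over $T'\cup(\mathcal K\setminus\{K_0\})$. The two vectors in (7) have the same mean $\zeta$ under $\pi\otimes\lambda$. For $K\ne K_0$ and $K'\ne K_0'$ define
$$\begin{aligned}
P_\tau(w,z_0,w,z_0')&=\mu^2\zeta(w)&&\text{for }w\in\Omega^+,\\
P_\tau(a,b,K,K)&=\mu M_\tau(a,b)&&\text{for }(a,b)\in K,\\
P_\tau(K',K',c,d)&=\mu M'_\tau(c,d)&&\text{for }(c,d)\in K',\\
P_\tau(K',K',K,K)&=\kappa'_{K'}\kappa_K.
\end{aligned}$$
All other entries are zero. The entries are nonnegative, and their sum is $\mu^2+2\mu(1-\mu)+(1-\mu)^2=1$.

Define the *row type* $\Theta$ to be $K_0'$ if $A\in T$, and to be $A$ otherwise. Define the *column type* $\Psi$ to be $K_0$ if $C\in T'$, and to be $C$ otherwise. Call $K_0'$ and $K_0$ the *main* types. Under $P_\tau$ we have $\Theta\sim\kappa'$ and $\Psi\sim\kappa$. Given that $\Theta$ is main, the pair $(A,B)$ has distribution $M_\tau$ and lies in the class $\Psi$. The mirror statements hold too.

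*From a solution to an extension.* Take the padded solution of Lemma 6b). Add to its row and column indices new independent types, with distributions $\kappa'$ and $\kappa$. Call the resulting indices $U$ and $V$. Generate the observed variables as follows.

- If both types are main, draw $w$ from the padded array and output $(w,z_0,w,z_0')$.
- If only the row type is main and the column type is $K$, put $C=D=K$. Draw $(A,B)$ from $\alpha(\varphi)\otimes\alpha(\varphi)$ conditioned on $K$, where $\varphi$ is the record of the row. The mirror case is symmetric.
- If the types are $K',K$ and neither is main, output $(K',K',K,K)$.

Given a row of main type, $(A,B)$ has distribution $\alpha(\varphi)\otimes\alpha(\varphi)$, by Lemma 7 and (7). Given any other row, it is constant. So $A\perp B|U$, and similarly $C\perp D|V$.

Each coordinate of $\alpha(\varphi)$ is the sum of a polynomial in $\xi$ of degree at most $\ell$ and a polynomial in $p$ of degree at most 2. Hence (8) and $p\sim\pi$ show that the mean of $\alpha(\varphi)\otimes\alpha(\varphi)$ is $M_\tau$. The same holds for the columns. The observed table is therefore $P_\tau$.

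*From an extension to a solution.* The type $\Theta$ is a function of $A$ and also a function of $B$. Since $A\perp B|U$, it is a function of $U$. Likewise $\Psi$ is a function of $V$, and so is independent of $U$.

Given a value of $U$ of main type, the distribution of $(A,B)$ is thus a product distribution on $T\times T$ with class masses $\kappa_K$. By Lemma 7 it comes from an admissible pair $(p,\xi)$.

The average of these product distributions is $M_\tau$. Its entries determine the averages of $p$, $p^2$ and $p\cdot p^2$. Since $p$ takes only four possible values, we get $p\sim\pi$ on the rows of main type. In the same way we obtain admissible pairs $(q,\eta)$ with $q\sim\pi$.

Now condition on both types being main. The variables $U,V$ stay independent, and $A=C\in\Omega^+$. The conditional distribution of $A$ given $(U,V)$ is an array whose row mean at $w$ is $\alpha_w\alpha_{z_0}/\mu=\varphi_w$. The column mean is computed alike. So this array is a padded solution, and Lemma 6a) gives a solution.

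Both constructions preserve finiteness. □

THEOREM
Let $S\subset[0,1]^d$.

a) $S$ is enumerable if and only if $S=\{\tau:P_\tau\in\mathrm{Fin}(\Sigma_3)\}$ for some polynomial family $P_\tau$.

b) $S$ is effectively closed if and only if $S=\{\tau:P_\tau\in\mathrm{Ext}(\Sigma_3)\}$ for some polynomial family $P_\tau$.

The finite ranges of $A,B,C,D$ may depend on $S$.

*Proof:* Both classes of sets are closed under preimages by rational polynomial maps, so Lemma 1 gives the "if" parts. Lemmas 5 and 8 give the "only if" parts. □

<u>Corollary 1</u>
There are fixed finite ranges of $A,B,C,D$ for which the following hold.

a) Membership of rational tables in $\mathrm{Fin}(\Sigma_3)$ is many-one equivalent to the halting problem. Membership in $\mathrm{Ext}(\Sigma_3)$ is many-one equivalent to its complement.

b) No computable function of a finitely extendable rational table bounds the number of hidden values it needs. Some rational table has an extension but no finite one.

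c) Neither set is semialgebraic. Neither can be described by a finite Boolean combination of polynomial and entropy inequalities.

*Proof:* Let $W$ be the halting set. Apply part a) of the Theorem to $\{2^{-n}:n\in W\}$. Apply part b) to the set of $\tau\in[0,1]$ with $(\tau-2^{-n})^2\ge2^{-2n-4}$ for all $n\in W$. This set contains $2^{-n}$ exactly when $n\notin W$. Add unused values to make the ranges of the two families agree. Together with Lemma 1, this proves a).

A computable bound would make $\mathrm{Fin}(\Sigma_3)$ decidable by quantifier elimination. By a), the two sets contain different rational tables. This proves b).

A description as in c) would make the corresponding set of parameters $\tau$ definable in the real exponential field. Every definable subset of the line is a finite union of points and intervals (Wilkie 1996). Then $W$ would be finite or cofinite, which is false. □

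The last corollary is the statement of the title.

<u>Corollary 2</u>
Let $\Sigma$ be any finite set of CI-statements, with any hidden variables and any finite observed ranges. There is a polynomial map $P\mapsto P^*$ of tables, with rational coefficients, such that
$$P\in\mathrm{Fin}(\Sigma)\iff P^*\in\mathrm{Fin}(\Sigma_3).$$
No set of at most two statements, and no set with at most one hidden variable, can replace $\Sigma_3$ here.

*Proof:* By Lemma 1a), the Theorem applies to $S=\mathrm{Fin}(\Sigma)\subset[0,1]^\nu$. For the second assertion, Lemma 2 shows that such a replacement would make every $\mathrm{Fin}(\Sigma)$ semialgebraic. This contradicts Corollary 1c). □

## 4 CONCLUSION

By Studený's theorem, the independences implied by two CI-statements have a finite description. Lemma 2 shows that the same is true of everything two statements imply about a table of finite-valued observed variables. With a third statement, no finite polynomial or entropic description exists in general. For finite-valued hidden variables, further statements add nothing up to polynomial changes of the table. The numbers in (1), three statements and two hidden variables, are both minimal.

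Two questions are left open. The construction uses zeros in the table, and we do not know whether compatibility with (1) is undecidable for strictly positive tables. Nor do we know whether two observed variables suffice, as in the system $U\perp V$, $A\perp B|U$, $A\perp B|V$.

## References

R. Ahlswede and J. Körner (1975). Source coding with side information and a converse for degraded broadcast channels. *IEEE Trans. Inform. Theory* 21.

T. Boege (2020). Gaussoids are two-antecedental approximations of Gaussian conditional independence structures. arXiv:2010.11914.

J. W. Cooper, D. Král' and T. L. Martins (2018). Finitely forcible graph limits are universal. *Adv. Math.* 340.

P. C. Fishburn, J. C. Lagarias, J. A. Reeds and L. A. Shepp (1990). Sets uniquely determined by projections on axes I. *SIAM J. Appl. Math.* 50.

H. Fu, C. A. Miller and W. Slofstra (2021). The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087.

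M. Gao, Z. Ji and C. Liu (2026). Quantum behaviors are not semialgebraic. arXiv:2609.18865.

K. He, F. Sandomirskiy and O. Tamuz (2021). Private private information. arXiv:2112.14356.

L. Kühne and G. Yashfe (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

C. T. Li (2021). First-order theory of probabilistic independence and single-letter characterizations of capacity regions. arXiv:2108.07324.

C. T. Li (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory* 69.

C. T. Li (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

G. G. Lorentz (1949). A problem of plane measure. *Amer. J. Math.* 71.

M. Minsky (1967). *Computation: Finite and Infinite Machines.* Prentice-Hall.

J. Pearl (1988). *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann.

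J. Pearl (1995). On the testability of causal models with latent and instrumental variables. *Proc. UAI* 11.

D. Rosset, N. Gisin and E. Wolfe (2017). Universal bound on the cardinality of local hidden variables in networks. arXiv:1709.00707.

M. Studený (1992). Conditional independence relations have no finite complete characterization. *Trans. 11th Prague Conference*, vol. B.

M. Studený (1994). Semigraphoids are two-antecedental approximations of stochastic conditional independence models. *Proc. UAI* 10; arXiv:1302.6847.

A. Tarski (1951). *A Decision Method for Elementary Algebra and Geometry.* University of California Press.

A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
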